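# Sharp limits of gradient-only stepsize tests for the fast iterative shrinkage-thresholding algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive non-monotone stepsize strategy of Liu, Wang and Liu runs FISTA without function values by comparing a secant quotient with a tolerance $\mu_0$. For non-quadratic problems their analysis needs $\mu_0<1/2$. We show that the constant $1/2$ is sharp. Fix $\mu_0>1/2$, an initial stepsize and a summable control series. For each of their two unrestarted algorithms there is a smooth strongly convex function on $\mathbb R^5$ on which, from an open set of starting points, the algorithm passes every test and converges to a cycle.

The obstruction is not specific to their test. Say that a test has level $c$ if it accepts the stepsize $\lambda$ whenever its data are compatible with a convex function having a $(c/\lambda)$-Lipschitz gradient. Among tests that read the two gradients of the current step, the largest level that guarantees convergence of constant-stepsize FISTA is exactly $1/2$. For smooth unconstrained problems and tests that read the gradients at a fixed number (at least two) of the latest extrapolated points, it is exactly $2/3$. Tests that read both gradients of any fixed number of the latest steps cannot reach level $8/9$, whereas function values give level $1$.

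**Keywords** FISTA · Adaptive stepsize · Secant test · Periodic orbit · Lower bound · Convex interpolation

**Mathematics Subject Classification** 65K10 · 90C25 · 90C60

## 1 Introduction

We study the composite problem

$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x)$$

under three standing assumptions.

(A) $g$ is proper, convex and lower semi-continuous.

(B) $f$ is convex and $\nabla f$ is $L_f$-Lipschitz.

(C) $F$ attains its minimum $F^*$.

A FISTA-type algorithm starts from $y_1=x_0$ and computes

$$x_k=\operatorname{prox}_{\lambda_kg}\big(y_k-\lambda_k\nabla f(y_k)\big),\qquad y_{k+1}=x_k+\gamma_k(x_k-x_{k-1}).\tag{1}$$

FISTA itself [2] takes $\gamma_k=(t_k-1)/t_{k+1}$, where $t_1=1$ and $t_{k+1}=(1+\sqrt{1+4t_k^2})/2$. Its $O(1/k^2)$ rate rests on the inequality

$$f(x_k)\le f(y_k)+\langle\nabla f(y_k),x_k-y_k\rangle+\frac1{2\lambda_k}\|x_k-y_k\|^2.\tag{2}$$

This holds for $\lambda_k\le1/L_f$, and it can be checked when $L_f$ is unknown.

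Several authors replace (2) by a test on gradients alone, such as

$$\lambda_k\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle\le\mu_0\|x_k-y_k\|^2.\tag{3}$$

Becker, Candès and Grant [3] use (3) with $\mu_0=1/2$ to avoid the cancellation errors in (2). Bello Cruz and Nghia [4] backtrack on $\lambda_k\|\nabla f(x_k)-\nabla f(y_k)\|\le\delta\|x_k-y_k\|$ with $\delta<1/2$. Liu, Wang and Liu [10] base their adaptive non-monotone stepsize strategy (NMS) on (3). They obtain the rate $O(1/k^2)$, and $o(1/k^6)$ under an error bound, with $\mu_0<1$ for quadratic $f$ and $\mu_0<1/2$ otherwise.

For general $f$, each of these tests guarantees only half of the classical stepsize. Salzo [13] points out the same loss for the unaccelerated method. It is clear that (3) with $\mu_0>1/2$ does not imply (2), but this says nothing about convergence. Indeed, FISTA converges on unconstrained quadratics for every $\lambda<4/(3L_f)$, although (2) may fail. We know of no earlier obstruction to any tolerance between $1/2$ and $4/3$.

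In this paper we prove that the factor $1/2$ is necessary, both for NMS and for every other test on the same two gradients. We also study how much is gained by remembering older gradients. Call a test *safe* if constant-stepsize FISTA converges in value whenever the test is always passed. With the level defined as in the abstract, the following holds for every fixed $m\ge1$.

| The test reads | Largest safe level |
|---|---|
| $\nabla f(x_k)$ and $\nabla f(y_k)$ | exactly $1/2$ |
| $\nabla f(y_i)$ for $k-m\le i\le k$, when $g=0$ | exactly $2/3$ |
| $\nabla f(x_i)$ and $\nabla f(y_i)$ for $k-m\le i\le k$ | at most $8/9$ |
| the function values and gradient in (2) | at least $1$, by [2] |

All three upper bounds come from one periodic orbit. Any short piece of it looks like a steady descent on a function with a small Lipschitz constant, although the true function values are periodic. The positive half of the second row gives a rule for smooth problems that needs no line search and only one gradient per iteration.

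Cycles are an established way to disprove convergence. Lessard, Recht and Packard [8] found an attracting cycle of the heavy-ball method. Goujaud, Dieuleveut and Taylor [6, 7] construct cycles from the interpolation conditions of [15] and from roots of unity, and we use both ideas. Pasechnyuk-Vilensky and Takáč [12] obtain planar periodic orbits that are reached from rest in three dimensions. These works concern fixed parameters on a given smoothness class. Here the orbit must fit one convex function globally and a smoother convex function on each window.

Our bounds concern the iteration (1). Nesterov's accelerated method in [11] has a gradient-only test of level $1$, but its update is different. The same is true of the updates in the line-search-free methods of [9, 14].

Section 2 defines the tests. Section 3 constructs the orbit and proves the non-convergence results. Section 4 shows that level $2/3$ is attained, and Section 5 concludes.

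## 2 Gradient-only stepsize tests

We first recall the strategy of [10].

> **Algorithm 1** (NMS [10]). Fix $\lambda_1>0$, $0<\mu_1<\mu_0<1$, and a control series $E_k\ge0$ with $\sum_kE_k<\infty$.
> If (3) holds at step $k$, set $\lambda_{k+1}=(1+E_k)\lambda_k$.
> Otherwise set $\lambda_{k+1}=\mu_1\|x_k-y_k\|^2/\langle\nabla f(x_k)-\nabla f(y_k),x_k-y_k\rangle$.

FISTA_NMS is (1) with these stepsizes and

$$\gamma_k=\frac{t_k-1}{t_{k+1}},\qquad t_1=1,\qquad t_{k+1}=\frac{1+\sqrt{1+4(\lambda_k/\lambda_{k+1})t_k^2}}2.$$

MFISTA_NMS uses instead the momentum $\gamma_k=(k-1)/(k+a)$, $a>2$, of Chambolle and Dossal [5].

Fix $m\ge1$ and let $I_k=\{i\ge1:k-m\le i\le k\}$. We consider three kinds of *windows*:

$$\text{(S)}\ \ W_k=\{x_k,y_k\},\qquad\text{(Y)}\ \ W_k=\{y_i:i\in I_k\},\qquad\text{(XY)}\ \ W_k=\{x_i,y_i:i\in I_k\}.$$

**Definition 2.1** A finite set $W$ is *$\ell$-consistent* if some convex function with $\ell$-Lipschitz gradient has the same gradient as $f$ on $W$.

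A *test* is any rule that accepts or rejects step $k$ using $k$, $\lambda_k$, the labelled points of $W_k$ and the gradients of $f$ at them. It has *level $c$* if it accepts whenever $W_k$ is $(c/\lambda_k)$-consistent. It is *safe* on a class of problems if $F(x_k)\to F^*$ in every constant-stepsize run of FISTA on that class in which all steps are accepted.

Thus (3) is a test of level $\mu_0$ on the windows (S), and the test of [4] has level $\delta$. A test of level $c$ never rejects a stepsize $\lambda_k\le c/L_f$.

A *triple* $T=(w,p,\phi)$ consists of a point, a gradient and a value. For $c\in(0,\infty]$ put

$$\Delta_c(T,T')=\phi-\phi'+\langle p,w'-w\rangle+\frac1{2c}\|p-p'\|^2,$$

where the last term is absent if $c=\infty$.

**Lemma 2.1** [15] *Let $c<\infty$. A finite family of triples is interpolated by a convex function with $c$-Lipschitz gradient if and only if $\Delta_c\le0$ on all ordered pairs.*

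The next lemma is known, and we include it for reference.

**Lemma 2.2** *Let $\mu_0\le1/2$. Then the test (3) is safe on the problems (P), and FISTA_NMS satisfies $F(x_k)-F^*=O(1/k^2)$ on each of them.*

**Proof** Convexity gives $f(x_k)\le f(y_k)+\langle\nabla f(x_k),x_k-y_k\rangle$, so (3) implies (2). For a minimizer $x^*$, the quantity

$$\lambda_kt_k^2\big(F(x_k)-F^*\big)+\tfrac12\|t_kx_k-(t_k-1)x_{k-1}-x^*\|^2$$

therefore does not increase at accepted steps ([2, Lemma 4.1], [10, Lemma 3.3]). This proves safety. Under Algorithm 1 the stepsizes have a positive limit, (3) holds for all large $k$, and $t_k/k\to1/2$ [10, Lemmas 2.1, 2.2 and 3.4]. The rate follows. □

## 3 FISTA-type algorithms that pass every test and cycle

Throughout this section $g=0$. We treat three cases together:

$$\text{(S) with }c>\tfrac12,\qquad\text{(Y) with }c>\tfrac23,\qquad\text{(XY) with }c=\tfrac89.\tag{4}$$

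### 3.1 A periodic orbit on a strongly convex function

**Notation 3.1** Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Let $K\ge6$ be a multiple of $3$ and let $\theta=2\pi/K$. For $k\in\mathbb Z$ set

$$A_k=\big(\sqrt{2/3}\,e^{\mathrm ik\theta},\,0\big),\qquad B_k=\big(0,\,\sqrt{1/3}\,e^{2\pi\mathrm ik/3}\big),$$

$$G_k=A_k+B_k,\qquad X_k=\frac{A_{k+1}}{2-2\cos\theta}+\frac{B_{k+1}}3,\qquad Y_k=X_k+G_k.$$

Then $\|G_k\|=1$, and taking second differences gives

$$Y_k=2X_{k-1}-X_{k-2},\qquad X_k=Y_k-G_k.\tag{5}$$

So $(X_k,Y_k)$ is a $K$-periodic orbit of (1) with $\lambda_k=\gamma_k=1$, provided that the gradient at $Y_k$ is $G_k$. At $X_k$ we prescribe the gradient

$$H_k=\begin{cases}\frac12(A_{k+1}+B_k)&\text{in cases (S) and (Y)},\\[2pt]\frac1{100}(44A_k+35A_{k+1}+20B_{k+1})&\text{in case (XY)}.\end{cases}$$

Let $\sigma_j=(1-\cos j\theta)/(1-\cos\theta)$. Let $\chi_j=0$ if $3\mid j$, and $\chi_j=1$ otherwise. A linear isometry raises all indices by one, and

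$$\langle A_1,X_j-X_0\rangle=-\frac{\sigma_j}3,\qquad\langle B_1,X_j-X_0\rangle=-\frac{\chi_j}6,\qquad\langle B_0,B_j\rangle=\frac13-\frac{\chi_j}2.$$

Consequently

$$\Phi_j:=\langle G_0,X_j-X_0\rangle=\frac12-\frac{\sigma_{j+1}}3-\frac{\chi_{j+1}}6,\qquad r_j:=\langle G_0,G_j\rangle=\frac{2\cos j\theta+1}3-\frac{\chi_j}2.\tag{6}$$

Put $\eta_j=\langle H_0,X_j-X_0\rangle$ and $u_j=\langle H_0,G_j\rangle$. In cases (S) and (Y),

$$\eta_j=-\frac{\sigma_j}6+\frac{1-\chi_{j+1}}{12},\qquad u_j\le\|H_0\|=\frac12,\qquad u_0=\frac{2\cos\theta+1}6.\tag{7}$$

In case (XY),

$$\eta_j=-\frac{44(\sigma_{j+1}-1)+35\sigma_j+10\chi_j}{300},\qquad u_j\le\frac{178-30\chi_{j-1}}{300}.\tag{8}$$

Given numbers $\rho$ and $\tau$, define the triples

$$\mathsf X_j=(X_j,H_j,-\rho j),\qquad\mathsf Y_j=(Y_j,G_j,\tau-\rho j).$$

The value of $\Delta_c$ on two of them depends only on their types and the difference of their indices:

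$$\begin{aligned}
\Delta_c(\mathsf Y_0,\mathsf Y_j)&=\rho j+\Phi_j+r_j-1+\tfrac1{2c}\|G_0-G_j\|^2,\\
\Delta_c(\mathsf Y_0,\mathsf X_j)&=\rho j+\Phi_j+\tau-1+\tfrac1{2c}\|G_0-H_j\|^2,\\
\Delta_c(\mathsf X_0,\mathsf X_j)&=\rho j+\eta_j+\tfrac1{2c}\|H_0-H_j\|^2,\\
\Delta_c(\mathsf X_0,\mathsf Y_j)&=\rho j+\eta_j+u_j-\tau+\tfrac1{2c}\|H_0-G_j\|^2.
\end{aligned}\tag{9}$$

The true function will have $\rho=0$. The functions that explain a window of several steps will have $\rho>0$.

**Lemma 3.1** *Let $\rho=0$, and let $\tau<1/2$ be close enough to $1/2$. Then $\Delta_\infty<0$ on all ordered pairs of different members of the family $\mathsf X_j,\mathsf Y_j$, $0\le j<K$.*

**Proof** Congruences are modulo $K$. If $j\not\equiv0$, then $\sigma_j\ge1$. If also $3\mid j$, then $\sigma_j\ge\sigma_3=(1+2\cos\theta)^2\ge4$. By (6), $\Phi_{-1}=1/2$ and $\Phi_j\le0$ for $j\not\equiv-1$. Moreover $r_{-1}<1/2$, and $r_j<1$ for $j\not\equiv0$. Hence the first line of (9) is negative for $j\not\equiv0$, and the second is negative for all $j$.

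For the last two lines it suffices to show that $\eta_j<0$ for $j\not\equiv0$, and that $\eta_j+u_j<1/2$ for all $j$.

In cases (S) and (Y) this follows from (7), since $\eta_j\le-1/12$ for $j\not\equiv0$, while $\eta_0=0$ and $u_0<1/2$.

In case (XY), (8) gives $\eta_0=0$, $\eta_{-1}=-1/300$ and $u_0,u_{-1}\le148/300$. For $j\not\equiv0,-1$ it gives $\eta_j\le-35/300$ and $\eta_j+u_j\le143/300$. □

**Lemma 3.2** *There is a strongly convex $C^\infty$ function $\varphi$ on $\mathbb R^4$ with bounded Hessian such that, for every $k$,*

$$\nabla\varphi(w)=H_k+w-X_k\ \text{ near }X_k,\qquad\nabla\varphi(w)=G_k+w-Y_k\ \text{ near }Y_k.\tag{10}$$

**Proof** List the triples of Lemma 3.1 as $(w_i,p_i,\phi_i)$, $1\le i\le2K$. Let $Q$ be a smoothed Huber function: it is convex and $C^\infty$, has bounded gradient and Hessian, and equals $\|w\|^2/2$ near $0$. For $\varepsilon\in(0,1)$ set

$$\ell_i(w)=\phi_i+\langle p_i,w-w_i\rangle+\frac\varepsilon2\|w-w_i\|^2+(1-\varepsilon)\varepsilon^2Q\Big(\frac{w-w_i}\varepsilon\Big).$$

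The last two terms are $O(\varepsilon)$ on bounded sets. By Lemma 3.1 we can fix $\varepsilon$ so that $\ell_j(w_j)>\ell_i(w_j)+2\varepsilon$ for all $i\ne j$.

Let $M$ be the convolution of the maximum function on $\mathbb R^{2K}$ with a smooth even probability density supported in $[-\varepsilon,\varepsilon]^{2K}$. Then $M$ is smooth, convex and nondecreasing in each variable, with bounded first and second derivatives. Adding a constant to all arguments adds that constant to $M$. If one argument exceeds all the others by $2\varepsilon$, then $M$ equals that argument.

Put $\varphi=M(\ell_1,\dots,\ell_{2K})$. Near $w_j$ we have $\varphi=\ell_j$, which gives (10). The function $\varphi-\frac\varepsilon2\|\cdot\|^2$ is $M$ applied to the convex functions $\ell_i-\frac\varepsilon2\|\cdot\|^2$, whose gradients and Hessians are bounded. It is therefore convex with bounded Hessian. □

### 3.2 The orbit seen through a window

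**Lemma 3.3** *Consider one of the cases (4), and let $K$ be sufficiently large. Take $\tau=3/4$, and take $\rho=0$, $3/4$ or $113/200$ in case (S), (Y) or (XY), respectively. Then $\Delta_c<0$ on all ordered pairs of different triples that belong to a common window of the orbit.*

**Proof** Only $|j|\le m$ occurs in (9). It is therefore enough to check strict negativity in the limit $K\to\infty$, in which $\sigma_j\to j^2$ and $\cos j\theta\to1$. In this proof every quantity denotes its limit.

*Case (S).* Only $j=0$ occurs. We have $u_0=1/2$ and $\|G_0-H_0\|^2=1/4$. The second and fourth lines of (9) both equal $-\frac14+\frac1{8c}$, which is negative.

For the other two cases, note that $\Phi_{-1}=1/2$, $\Phi_0=0$ and $\Phi_1=-1$. Since $|\rho-2/3|\le1/6$, we also have

$$\rho j+\Phi_j\le\frac16+\frac{|j|}6-\frac{j^2}3\le-\frac56\qquad(|j|\ge2).$$

As $\|G_0-G_j\|^2=\chi_j$ and $r_j=1-\chi_j/2$, the first line of (9) equals

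$$\rho j+\Phi_j+\frac{1-c}{2c}\chi_j.\tag{11}$$

*Case (Y).* Only (11) is needed. It is negative for $j\ne0$, because $\rho j+\Phi_j\le-1/4$ and $(1-c)/(2c)<1/4$.

*Case (XY).* Now $1/(2c)=9/16$. We have $\|H_0-H_j\|^2=\chi_j/25$ and

$$\|G_0-H_{-j}\|^2=\|H_0-G_j\|^2=\frac23\Big(\frac{21}{100}\Big)^2+\frac{16}{75}+\frac{\chi_{j-1}}5.\tag{12}$$

This is less than $4/9$ for all $j$, and less than $1/4$ for $j=1$. We check the four lines of (9) in turn.

1. For $j\ne0$ we have $\rho j+\Phi_j\le-13/200<-1/16$. So (11) is negative.

2. We have $\rho j+\Phi_j\le0$ for all $j$. By (12), the second line is less than $-\frac14+\frac14=0$.

3. By (8),
$$\rho j+\eta_j=-\frac{158j^2-163j+20\chi_j}{600}.$$
This equals $-1/40$ for $j=1$ and is less than $-1/2$ for $j\notin\{0,1\}$. The remaining term of the third line is at most $9/400<1/40$.

4. By (8), $u_0<1/2$ and $u_j<3/5$ for all $j$. For $j=0$ the fourth line is less than $\frac12-\frac34+\frac14=0$. For $j=1$ it is less than $\frac35-\frac34+\frac9{64}<0$. For all other $j$ it is less than $-\frac12+\frac35-\frac34+\frac14<0$. □

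### 3.3 The non-convergence results

The orbit (5) has momentum $1$ and nonzero velocity. The algorithm starts at rest, has varying parameters, and must pass its early tests as well. We bridge this gap with one extra coordinate that acts as a clock.

**Theorem 3.1** *Let $\lambda_k>0$ and $\gamma_k\ge0$ be given sequences with $\lambda_k\to\lambda^*\in(0,\infty)$ and $\gamma_k\to1$. Fix $m$ and one of the cases (4). There exist a strongly convex $C^\infty$ function $f:\mathbb R^5\to\mathbb R$ with Lipschitz gradient and a nonempty open set $U$ such that, for $g=0$ and every $x_0\in U$, the iterates (1) satisfy the following.*

(a) *Every window $W_k$, $k\ge1$, is $(c/\lambda^*)$-consistent.*

(b) *$\|x_k-(X_k,0)\|\to0$, where $(X_k)$ is the periodic sequence of Notation 3.1 for some $K$.*

(c) *The three sequences $F(x_k)-F^*$, $\|\nabla f(x_k)\|$ and $\|x_k-x_{k-1}\|$ have positive lower limits.*

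**Proof** Rescaling $f$ and the stepsizes, we may assume $\lambda^*=1$. Fix $K$ as in Lemma 3.3 and $\varphi$ as in Lemma 3.2. Let $w^*$ be the minimizer of $\varphi$. Points of $\mathbb R^5$ are written $(w,s)$, and a hat denotes the $w$-component.

*Step 1: the orbit attracts.* Choose $\delta>0$ so that (10) holds on the closed $\delta$-balls. We also require the inequalities of Lemma 3.3 to survive when each point and each gradient moves by at most $\delta$. Choose $N\ge3$ so that, for $k\ge N-1$,

$$0<\gamma_k\le2,\qquad|1-\gamma_k|\,\|X_1-X_0\|\le\delta/6,\qquad|1-\lambda_k|(1+\delta)\le\delta/6.$$

Suppose that

$$\|\hat x_k-X_k\|\le\delta/6\quad\text{for }k=N,N+1,\tag{13}$$

and that the later steps are those of (1) for $\varphi$. If the bound in (13) holds at $k-2$ and $k-1$, then (5) gives

$$\|\hat y_k-Y_k\|\le(1+2\gamma_{k-1})\,\delta/6+\delta/6\le\delta.$$

By (10), $\nabla\varphi(\hat y_k)=\hat y_k-X_k$. Hence

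$$\|\hat x_k-X_k\|=|1-\lambda_k|\,\|\hat y_k-X_k\|\le|1-\lambda_k|(1+\delta)\le\delta/6.$$

By induction these estimates hold for all $k\ge N+2$. In particular $\hat x_k-X_k\to0$.

*Step 2: the clock.* Apply (1) to the scalar function $\kappa s^2/2$, starting from $1$:

$$\xi_0=\zeta_1=1,\qquad\xi_k=(1-\kappa\lambda_k)\zeta_k,\qquad\zeta_{k+1}=\xi_k+\gamma_k(\xi_k-\xi_{k-1}).$$

For $k\ge1$, both $\xi_k$ and $\zeta_{k+1}$ are polynomials in $\kappa$ of degree exactly $k$, and they coincide only if $\gamma_k=0$. Avoiding a countable set, fix $\kappa\in(0,1/2)$ such that the numbers $\xi_k,\zeta_k$, $k\ge1$, are nonzero and pairwise distinct, except that $\zeta_{k+1}=\xi_k$ when $\gamma_k=0$.

The transition matrices of this recursion converge to a matrix with characteristic polynomial $z^2-2(1-\kappa)z+(1-\kappa)$. Its spectral radius is $\sqrt{1-\kappa}<1$, so $\xi_k,\zeta_k\to0$. The set $Z=\{0\}\cup\{\xi_k,\zeta_k:k\ge1\}$ is thus compact, and its nonzero points are isolated.

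*Step 3: two impulses.* For $k=N,N+1$, choose a compact interval $J_k$ with $\zeta_k$ in its interior and $J_k\cap Z=\{\zeta_k\}$. Choose $\psi_k\in C_c^\infty(\mathbb R^5)$ supported in $\mathbb R^4\times J_k$ and equal to $1$ near $(0,\zeta_k)$.

Prescribe $\hat x_k=w^*$ for $k<N$, and $\hat x_k=X_k$ for $k=N,N+1$. Define $\hat y_k$ by extrapolation, and continue both sequences as in Step 1. For $k=N,N+1$ put

$$e_k=(\hat y_k-\hat x_k)/\lambda_k-\nabla\varphi(\hat y_k).$$

For $R>0$ define

$$f(w,s)=\varphi(w)+\frac\kappa2s^2+\sum_{k=N}^{N+1}\psi_k\Big(\frac wR,\frac sR\Big)\langle e_k,w\rangle.$$

The sum has the form $R\,\Psi(w/R,s/R)$ with a fixed $\Psi\in C_c^\infty$, so its Hessian is uniformly $O(1/R)$. For large $R$, the function $f$ is therefore strongly convex with bounded Hessian.

For large $R$ we also have $\psi_k=1$ near $(\hat y_k/R,\zeta_k)$, $k=N,N+1$. The gradient of the sum at $(\hat y_k,R\zeta_k)$ is then $(e_k,0)$. By the choice of $J_N$ and $J_{N+1}$, the sum vanishes near every other point $(\hat y_i,R\zeta_i)$ and near every point $(\hat x_i,R\xi_i)$. By induction, the run from $x_0=(w^*,R)$ is

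$$x_k=(\hat x_k,R\xi_k),\qquad y_k=(\hat y_k,R\zeta_k).$$

At each of these points $(w,s)$ we have $\nabla f=(p,\kappa s)$, with $w$ and $p$ independent of $R$. Steps 1 and 2 give (b). Since $\nabla f(X_k,0)=(H_k,0)\ne0$ and $X_k\ne X_{k-1}$, (c) follows.

*Step 4: consistency.* Take triples $T=(w,p,\phi)$ and $T'=(w',p',\phi')$ in $\mathbb R^4$. Lift $T$ to $\big((w,s),(p,\kappa s),\phi+\kappa s^2/2\big)$, and lift $T'$ likewise. On the lifted pair, $\Delta_c$ equals

$$\Delta_c(T,T')-\frac\kappa2\Big(1-\frac\kappa c\Big)(s-s')^2,\tag{14}$$

where $\kappa<c$. If all indices in a window are at least $N+2$, use the values $\phi$ of Lemma 3.3. Then (14) is negative by Step 1 and the choice of $\delta$.

Finitely many windows remain, and for these we take $\phi=0$. Two of their points with the same last coordinate coincide, by Step 2. For distinct points, the first term of (14) is independent of $R$, while $(s-s')^2$ is a positive multiple of $R^2$. So (14) is negative for large $R$. Lemma 2.1 now gives (a).

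*Step 5: nearby starting points.* Fix $R$ and $f$, and let $x_0=(w_0,R')$ be close to $(w^*,R)$. The first $N+m+1$ steps depend continuously on $x_0$. Hence (13) persists, as do the strict inequalities for the early windows. For $k=N,N+1$, the point $y_k/R$ stays in the interior of the set where $\psi_k=1$.

By compactness, $(R'/R)(Z\setminus\{\zeta_k\})$ still misses $J_k$ for $k=N,N+1$. By induction the last coordinates of the run are $R'\xi_k$ and $R'\zeta_k$, and no further impulse occurs. Steps 1 and 4 then apply to all later iterations. □

**Corollary 3.1** *Fix the parameters of Algorithm 1, including the control series, in advance.*

(1) *If $\mu_0\le1/2$, then FISTA_NMS satisfies $F(x_k)-F^*=O(1/k^2)$ on every problem (P).*

(2) *Let $\mu_0>1/2$. For FISTA_NMS, and for MFISTA_NMS with any $a>2$, there is a smooth strongly convex problem on $\mathbb R^5$ with the following property. From a nonempty open set of starting points, (3) holds at every step and $\liminf_k\,(F(x_k)-F^*)>0$.*

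**Proof** Part (1) is Lemma 2.2. For part (2), let $\lambda_k=\lambda_1\prod_{i<k}(1+E_i)$. This sequence is nondecreasing and has a finite limit $\lambda^*$.

The corresponding $\gamma_k$ are nonnegative and tend to $1$. This is clear for MFISTA_NMS. For FISTA_NMS we have $t_k\ge1$ and

$$\sqrt{\lambda_{k+1}}\,t_{k+1}\ge\sqrt{\lambda_k}\,t_k+\tfrac12\sqrt{\lambda_{k+1}}.$$

Hence $t_k\to\infty$, and the recursion for $t_k$ gives $t_{k+1}/t_k\to1$.

Apply Theorem 3.1 in case (S) with $c=\mu_0$. Since $\lambda_k\le\lambda^*$, part (a) implies (3) at every step. By induction, Algorithm 1 produces exactly these stepsizes. □

**Remark 3.1** Smooth strongly convex problems satisfy the error bound assumed in [10]. So the rates $o(1/k^6)$ and $o(1/k^{2(a+1)})$ proved there also fail for every $\mu_0>1/2$. With constant $\lambda_k$, Theorem 3.1 also applies to FISTA with backtracking started from the previous stepsize, because no step is rejected. In that setting the constant $1/2$ in the test of [4] is sharp as well.

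## 4 FISTA algorithm with a one-gradient stepsize test

Let $g=0$ and $q_k=\nabla f(y_k)-\nabla f(y_{k-1})$. For $k\ge2$ consider the test

$$\lambda_k\|q_k\|^2\le\tfrac23\langle q_k,y_k-y_{k-1}\rangle.\tag{15}$$

It compares $\lambda_k$ with the short Barzilai–Borwein quotient [1]. By cocoercivity it has level $2/3$ on the windows (Y). We show that it is safe by an argument that does not use (2).

**Theorem 4.1** *Let $g=0$, and run (1) with the momentum of FISTA. Suppose that, for all large $k$, the stepsize is constant and (15) holds. Then $F(x_k)-F^*=O(1/k^2)$.*

**Proof** We may assume that the eventual stepsize is $1$ and that $0$ is a minimizer. Let $L=\max\{L_f,2\}$ and $\omega=(1-1/L)/2$. All indices below are large. Put

$$d_k=\nabla f(y_k),\qquad h_k=f(y_k)-F^*,\qquad v_k=x_k-x_{k-1},\qquad z_k=x_{k-1}+t_kv_k.$$

We have $t_{k-1}^2=t_k^2-t_k$ and $0\le\gamma_k\le1$, and the iteration gives

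$$v_k=\gamma_{k-1}v_{k-1}-d_k,\qquad z_k=z_{k-1}-t_kd_k,\qquad t_ky_k=(t_k-1)x_{k-1}+z_{k-1}.\tag{16}$$

As in analyses of the optimized gradient method (see [14]), we use an energy evaluated at $y_k$, namely $V_k=2t_k^2h_k+\|z_k\|^2$. Lemma 2.1 and convexity give

$$h_k-h_{k-1}\le\langle d_k,y_k-y_{k-1}\rangle-\tfrac1{2L}\|q_k\|^2,\qquad h_k\le\langle d_k,y_k\rangle.$$

Add these with weights $2t_{k-1}^2$ and $2t_k$. By (16), $t_k^2y_k-t_{k-1}^2y_{k-1}=t_kz_{k-1}-t_{k-1}^2d_{k-1}$. We obtain

$$V_k-V_{k-1}\le t_k\|d_k\|^2-t_{k-1}^2\|d_{k-1}\|^2+2\omega t_{k-1}^2\|q_k\|^2.\tag{17}$$

Since $y_k-y_{k-1}=v_k+q_k$, the test (15) reads $\|q_k\|^2\le2\langle q_k,v_k\rangle$. Define

$$D_k=\|v_k\|^2-\gamma_{k-1}^2\|v_{k-1}\|^2=-2\langle d_k,v_k\rangle-\|d_k\|^2.$$

Expanding with (16), we find

$$2\langle q_k,v_k\rangle=(1+\gamma_{k-1})\|d_{k-1}\|^2-\|q_k\|^2-D_k+\gamma_{k-1}D_{k-1}.$$

So the test implies $2\|q_k\|^2\le2\|d_{k-1}\|^2-D_k+\gamma_{k-1}D_{k-1}$. Substituting this in (17) gives

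$$V_k-V_{k-1}+\omega t_{k-1}^2(D_k-\gamma_{k-1}D_{k-1})\le t_k\|d_k\|^2-\frac{t_{k-1}^2}L\|d_{k-1}\|^2.\tag{18}$$

Fix a large $N$ with $t_N\ge3L$, and sum (18) from $N+1$ to $k$. On the right, every $\|d_j\|^2$ with $j<k$ has a nonpositive coefficient. On the left, each $\omega D_j$ with $N<j<k$ has the coefficient

$$\beta_j=t_{j-1}^2-t_j^2\gamma_j=t_j\gamma_j(t_{j+1}-t_j)\ge0.$$

The increments $t_{j+1}-t_j=\frac12+\sqrt{t_j^2+1/4}-t_j$ decrease. Therefore

$$\gamma_j^2\beta_{j+1}=\gamma_j(t_j-1)\gamma_{j+1}(t_{j+2}-t_{j+1})\le\beta_j.$$

By the definition of $D_j$, it follows that $\sum_{N<j<k}\beta_jD_j\ge-\beta_{N+1}\|v_N\|^2$. Hence, with a constant $C$ independent of $k$,

$$V_k+\omega t_{k-1}^2D_k\le C+t_k\|d_k\|^2.\tag{19}$$

It remains to bound $D_k$ from below. By (16),

$$t_k^2D_k=\|z_k-x_{k-1}\|^2-\|z_{k-1}-x_{k-1}\|^2=\|z_k\|^2-\|z_{k-1}\|^2+2t_k\langle d_k,x_{k-1}\rangle.$$

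Multiply by $1-1/t_k$ and substitute $(t_k-1)x_{k-1}=t_ky_k-z_{k-1}$. This yields

$$t_{k-1}^2D_k=\|z_k\|^2-\|z_{k-1}\|^2+2t_k\langle d_k,y_k\rangle-t_k\|d_k\|^2,$$

where $\langle d_k,y_k\rangle\ge h_k\ge0$. Also $\|d_k\|^2\le2Lh_k$, so $(1+\omega)t_k\|d_k\|^2\le t_k^2h_k$. Thus (19) implies

$$t_k^2h_k+(1+\omega)\|z_k\|^2\le C+\omega\|z_{k-1}\|^2.$$

It follows that $(z_k)$ is bounded, and then that $h_k=O(1/k^2)$. Finally,

$$F(x_k)-F^*\le h_k+\tfrac L2\|d_k\|^2\le(1+L^2)h_k.\qquad\square$$

The theorem gives the following counterpart of Algorithm 1, with nonincreasing stepsizes.

> **Algorithm 2** Fix $\lambda_1=\lambda_2>0$ and $0<\mu_1<2/3$. Run (1) with $g=0$ and the momentum of FISTA.
> For $k\ge2$, set $\lambda_{k+1}=\lambda_k$ if (15) holds.
> Otherwise set $\lambda_{k+1}=\mu_1\langle q_k,y_k-y_{k-1}\rangle/\|q_k\|^2$.

It uses one gradient per iteration and no function values.

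**Corollary 4.1** *Algorithm 2 satisfies $\lambda_k\ge\min\{\lambda_1,\mu_1/L_f\}$ and $F(x_k)-F^*=O(1/k^2)$, with a constant that depends on the run.*

**Proof** Cocoercivity gives the lower bound on $\lambda_k$. Each failure of (15) multiplies the stepsize by less than $3\mu_1/2<1$. So there are finitely many failures, and Theorem 4.1 applies. □

We can now collect the thresholds.

**Corollary 4.2** *Let $m\ge1$ be fixed.*

(1) *On the windows (S), a safe test of level $c$ exists if and only if $c\le1/2$. This holds both for the class of all problems (P) and for the class with $g=0$.*

(2) *On the windows (Y), for the class with $g=0$, a safe test of level $c$ exists if and only if $c\le2/3$.*

(3) *On the windows (XY), no test of level $c\ge8/9$ is safe, even for smooth strongly convex problems on $\mathbb R^5$.*

**Proof** A test of level $c$ also has every smaller level. The existence claims follow from Lemma 2.2 and Theorem 4.1. For the remaining claims, apply Theorem 3.1 to constant-stepsize FISTA. By part (a), any test of the stated level accepts every step. By part (c), $F(x_k)\not\to F^*$. □

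## 5 Conclusion

The tolerance $1/2$ in the adaptive non-monotone stepsize strategy is the exact boundary between the rate $O(1/k^2)$ and possible non-convergence of FISTA_NMS. Neither strong convexity nor another test on the same two gradients moves this boundary. For smooth problems, comparing consecutive gradients at the extrapolated points raises the safe level to $2/3$, and no longer fixed window of those gradients raises it further. No fixed window of gradients at the points $x_i$ and $y_i$ reaches the level $1$ that function values provide.

Two constants remain undetermined. For the windows (XY) and $g=0$, the best safe level lies between $2/3$ and $8/9$. For the windows (Y) and general $g$, we have only the upper bound $2/3$. Our lower bounds do not cover restarted methods, control series chosen during the run, or tests that evaluate extra gradients or accumulate information over the whole run.

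## References

1. Barzilai, J., Borwein, J.M.: Two-point step size gradient methods. IMA J. Numer. Anal. **8**, 141–148 (1988)
2. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
3. Becker, S.R., Candès, E.J., Grant, M.C.: Templates for convex cone problems with applications to sparse signal recovery. Math. Program. Comput. **3**, 165–218 (2011)
4. Bello Cruz, J.Y., Nghia, T.T.A.: On the convergence of the forward-backward splitting method with linesearches. Optim. Methods Softw. **31**, 1209–1238 (2016)
5. Chambolle, A., Dossal, C.: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**, 968–982 (2015)
6. Goujaud, B., Dieuleveut, A., Taylor, A.: Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503 (2023)
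7. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. Math. Program. (2025)
8. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
9. Li, T., Lan, G.: A simple uniformly optimal method without line search for convex optimization. arXiv:2310.10082 (2023)
10. Liu, H., Wang, T., Liu, Z.: Some modified fast iterative shrinkage thresholding algorithms with a new adaptive non-monotone stepsize strategy for nonsmooth and convex minimization problems. Comput. Optim. Appl. **83**, 651–691 (2022)
11. Nesterov, Y.: Gradient methods for minimizing composite functions. Math. Program. **140**, 125–161 (2013)
12. Pasechnyuk-Vilensky, D., Takáč, M.: Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584 (2026)
13. Salzo, S.: The variable metric forward-backward splitting algorithm under mild differentiability assumptions. SIAM J. Optim. **27**, 2153–2181 (2017)
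14. Suh, J.J., Ma, S.: An adaptive and parameter-free Nesterov's accelerated gradient method for convex optimization. arXiv:2505.11670 (2025)
15. Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345 (2017)
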